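\documentclass[letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sd}{sd}

\title{Optimal heteroskedasticity testing by a sample covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed design regression with an \(\alpha\)-H\"older mean and a \(\beta\)-H\"older variance function, Kotekal and Kundu proved that the squared minimax separation rate for detecting heteroskedasticity is \(n^{-4\alpha}+n^{-4\beta/(4\beta+1)}+n^{-2\beta}\) when \(\beta<1/2\). This article gives a short, self-contained proof. Two independent estimates of the variance function are formed from interlaced pairs of observations, and the test rejects when their sample covariance is large. The bias is bounded by the triangle inequality and the variance by conditioning once. The three terms of the lower bound come from one family of alternatives and two elementary lemmas.

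The same proof works for every \(\beta>0\), which confirms a conjecture of Kotekal and Kundu. A brief further argument recovers their rates for heteroskedasticity measured across the design, including arbitrary variance profiles.
\end{abstract}

\section{Introduction}\label{section:intro}
Suppose we observe
\begin{equation}\label{model}
Y_i=f(x_i)+V^{1/2}(x_i)\xi_i,\qquad x_i=\frac in,\qquad i=0,\dots,n,
\end{equation}
where neither the mean \(f\) nor the variance function \(V\) is known, and the \(\xi_i\) are i.i.d.\ with \(E(\xi_i)=0\), \(E(\xi_i^2)=1\) and \(E(\xi_i^4)\le C_\xi\). Deciding whether \(V\) is constant is an old problem, whose best known solutions in the linear model are those of Breusch and Pagan \cite{BP} and White \cite{White}. The minimax question asks how far from constant \(V\) must be before a test can detect it reliably, whatever the mean.

We use the formulation of Kotekal and Kundu \cite{KK}. Fix \(M\ge2\) and \(C_\xi\ge4\). The H\"older class \(\cH_\gamma\) consists of all \(g:[0,1]\to\R\) with
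\[
\max_{0\le k\le\lfloor\gamma\rfloor}\|g^{(k)}\|_\infty\le M
\quad\text{and}\quad
|g^{(\lfloor\gamma\rfloor)}(x)-g^{(\lfloor\gamma\rfloor)}(y)|\le M|x-y|^{\gamma-\lfloor\gamma\rfloor}\ \text{ for all }x\ne y.
\]
Write \(\bar V=\int_0^1V\) and \(\Delta(V)=\|V-\bar V\|_2\). Let \(\cV_0\) be the set of constant functions with value in \([0,M]\), and let \(\cV_{1,\beta}(\varepsilon)=\{V\in\cH_\beta:V\ge0,\ \Delta(V)\ge\varepsilon\}\). The hypotheses are
\begin{align}
H_0&:f\in\cH_\alpha,\ V\in\cV_0,\label{H0}\\
H_1&:f\in\cH_\alpha,\ V\in\cV_{1,\beta}(\varepsilon),\label{H1}
\end{align}
and the smallest total error that a test \(\varphi\) can guarantee is
\[
\cR(\varepsilon)=\inf_\varphi\Big\{\sup_{H_0}P_{f,V}\{\varphi=1\}+\sup_{H_1}P_{f,V}\{\varphi=0\}\Big\}.
\]
With \emph{Gaussian noise}, \(\xi_i\sim N(0,1)\). With \emph{unknown noise}, both suprema also range over all noise distributions allowed in (\ref{model}).

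\begin{definition}
A sequence \(\varepsilon^*\) is the minimax separation rate if for each \(\eta\in(0,1)\) there are \(c_\eta,C_\eta>0\), free of \(n\), with \(\cR(C_\eta\varepsilon^*)\le\eta\) and \(\cR(c_\eta\varepsilon^*)\ge1-\eta\).
\end{definition}
\noindent Since \(\cR\) is nonincreasing, these bounds persist when \(C_\eta\) is increased or \(c_\eta\) is decreased.

\subsection{Related work}
Dette and Munk \cite{DM} tested homoskedasticity using products of independent squared differences of the responses, and Dette \cite{Dette} added kernel smoothing. Wang et al.\ \cite{WBCL} found the minimax rate for estimating \(V\), and used moment matching to show that a rough mean costs \(n^{-4\alpha}\).

The testing rate for \(\beta<\frac12\) is due to Kotekal and Kundu \cite{KK}, and theirs is the only earlier proof we know. They estimate a proxy for \(\Delta(V)^2\) by a quadratic form in the overlapping squared differences \((Y_{i+1}-Y_i)^2\), using a kernel whose central weights are deleted and whose remaining weights are renormalized. To control the bias they develop a discrete version of a convolution argument of Gin\'e and Nickl \cite{GN}, which needs a discrete Zygmund-type lemma. To control the variance they split a four-index sum of covariances according to how the indices overlap. Their lower bound uses a lemma from \cite{WBCL} and a \(\chi^2\) inequality for Gaussian mixtures from \cite{WY}. They conjecture that the same rate holds for \(\beta\ge\frac12\), where boundary effects obstruct their analysis. Recent articles on neighboring problems include \cite{BR} on constant volatility and \cite{FS} on random covariates.

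The devices used below are familiar from other problems. Sample splitting for quadratic functionals goes back at least to Bickel and Ritov \cite{BiRi}, and inner products of two independent estimates are the cross U-statistics studied by Kim and Ramdas \cite{KR}. Orthogonal projection is standard both for estimating such functionals \cite{Laurent} and for minimax testing \cite{BHL,IS}. Rei\ss{} et al.\ \cite{RTT} obtain a rate-optimal test of constancy from block statistics in a semimartingale model.

\subsection{Main contributions}
We give a simple proof of the main theorem of \cite{KK}, without its restriction on \(\beta\).

\begin{theorem}\label{thm:main}
Let \(\alpha,\beta>0\). With either Gaussian or unknown noise, the minimax separation rate for (\ref{H0})-(\ref{H1}) is
\begin{equation}\label{zeta}
\zeta=n^{-2\alpha}+n^{-\frac{2\beta}{4\beta+1}}+n^{-\beta}.
\end{equation}
\end{theorem}

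The main simplification is in the upper bound. We turn the data into two \emph{independent} random elements \(A,B\) of \(L^2[0,1]\), each with mean close to \(V\), and use \(\langle\Pi A,\Pi B\rangle\), where \(\Pi\) is an \emph{orthogonal projection} that annihilates constants. Because of independence, there is no diagonal to delete and there are no overlapping indices to classify. Because \(\Pi\) is a projection, the bias is an ordinary approximation error, and no convolution estimate or boundary analysis is needed. The lower bound keeps the ideas behind the priors of \cite{IS,KK,WBCL}, but uses one family of variance functions and imports no moment matching results.

Theorem \ref{thm:main} is proved in Section \ref{section:smooth} and Appendices \ref{app:upper} and \ref{app:lower}. It gives the first row of Table \ref{table}. The second row is a supplement, treated in Section \ref{section:design}.

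\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|}
\hline
Separation & Gaussian noise & Unknown noise\\
\hline
\(L^2\) & \(\zeta^2\) & \(\zeta^2\)\\
\hline
Design & \(n^{-4\alpha}+n^{-(\frac12\vee\frac{4\beta}{4\beta+1})}\) & \(\zeta^2\)\\
\hline
\end{tabular}
\caption{Squared separation rates, obtained in \cite{KK} for \(\beta<\frac12\) and here for all \(\beta>0\).}\label{table}
\end{table}

\subsection*{Notation}
Throughout, \(n\ge4\) and \(\ell=\lfloor\beta\rfloor\). Constants, including those in \(\lesssim\) and \(O(\cdot)\), may depend on \(\alpha,\beta,M,C_\xi\), and on \(\eta\) only when so marked. The inner product of \(L^2[0,1]\) is \(\langle\cdot,\cdot\rangle\). We write \(d_{TV}\) for total variation distance and \(\chi^2(Q,P)=\int(dQ/dP)^2\,dP-1\), so that \(2d_{TV}\le\sqrt{\chi^2}\). Two facts are used often: \(\zeta\ge n^{-1/2}\), and \(|g(x)-g(y)|\le M|x-y|^{\gamma\wedge1}\) for \(g\in\cH_\gamma\).

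\section{Smooth variance function}\label{section:smooth}
We prove the upper bound with unknown noise and the lower bound with Gaussian noise. Each then holds in both settings.

\subsection{Upper bound}
Take the observations four at a time. Let \(N=\lfloor n/4\rfloor\) and \(I_k=[\frac kN,\frac{k+1}N)\) for \(0\le k<N\), and define random step functions by
\[
A(x)=\tfrac12(Y_{4k+1}-Y_{4k})^2,\qquad B(x)=\tfrac12(Y_{4k+3}-Y_{4k+2})^2\qquad\text{for }x\in I_k.
\]
No observation is used twice, so their \(2N\) values are independent. Let \(a(x)=E(A(x))\) and \(b(x)=E(B(x))\).

\begin{proposition}\label{prop:AB}
Let \(f\in\cH_\alpha\) and \(0\le V\in\cH_\beta\). For every \(g\in L^2[0,1]\),
\[
\|a-V\|_2\lesssim\zeta\qquad\text{and}\qquad\Var\langle A,g\rangle\lesssim\frac{\|g\|_2^2}{n}.
\]
The same bounds hold for \(b\) and \(B\).
\end{proposition}
\begin{proof}
If \(x\in I_k\), then \(4k\le nx\le4Nx+3\le4k+7\), so \(x\) is within \(7/n\) of each of \(x_{4k},\dots,x_{4k+3}\). Hence
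\[
a(x)=\frac{V(x_{4k})+V(x_{4k+1})}2+\frac{(f(x_{4k+1})-f(x_{4k}))^2}2=V(x)+O\big(n^{-(\beta\wedge1)}+n^{-2(\alpha\wedge1)}\big),
\]
and the error is \(O(\zeta)\). The values of \(A\) are independent, and they have bounded variances since \(E(Y_i^4)\lesssim1\). By Cauchy-Schwarz,
\[
\Var\langle A,g\rangle\lesssim\sum_k\Big(\int_{I_k}g\Big)^2\le\frac{\|g\|_2^2}N\lesssim\frac{\|g\|_2^2}n.
\]
The argument for \(B\) is identical.
\end{proof}

Divide \([0,1]\) into \(m=\lceil n^{2/(4\beta+1)}\rceil\) equal bins. Let \(\Pi\) be the orthogonal projection of \(L^2[0,1]\) onto the functions that integrate to zero over \([0,1]\) and are polynomials of degree at most \(\ell\) on each bin. Our statistic is
\begin{equation}\label{That}
\hat T=\langle\Pi A,\Pi B\rangle.
\end{equation}

\begin{remark}
For \(\beta<1\), which includes the range treated in \cite{KK}, let \(A_j,B_j\) be the averages of \(A,B\) over the \(j\)th bin. Then \(\hat T=\frac1m\sum_j(A_j-\bar A)(B_j-\bar B)\) is their sample covariance. The bins need not line up with the intervals \(I_k\), and \(m\) may exceed \(n\). In particular, the case \(\beta<\frac14\) needs no separate treatment.
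\end{remark}

\begin{proposition}\label{prop:MSE}
There is a constant \(L\) such that for all \(f\in\cH_\alpha\) and \(0\le V\in\cH_\beta\),
\[
E_{f,V}\big(|\hat T-\Delta(V)^2|^2\big)\le L\big(\zeta^2\Delta(V)^2+\zeta^4\big).
\]
\end{proposition}

Chebyshev's inequality turns this into the upper bound in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:upper}
Let \(\alpha,\beta>0\) and \(C\ge1\). The test that rejects when \(\hat T>C^2\zeta^2/2\) errs with probability at most \(8L/C^2\) whenever \(f\in\cH_\alpha\) and \(V\in\cV_0\cup\cV_{1,\beta}(C\zeta)\). Thus \(\cR(C\zeta)\le16L/C^2\).
\end{theorem}

\subsection{Lower bound}
We use the standard bump construction \cite{IS}. Fix a nonzero \(\psi\in C^\infty(\R)\) that vanishes outside \((0,1)\) and has \(\int\psi=0\), scaled so that \(\|\psi^{(k)}\|_\infty\le1\) for \(0\le k\le\ell+1\). For an integer \(m\ge1\), now arbitrary, and signs \(\kappa\in\{-1,1\}^m\), put
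\begin{equation}\label{family}
V_\kappa(x)=1+\rho\sum_{j=1}^m\kappa_j\psi(mx-j+1).
\end{equation}

\begin{lemma}\label{lemma:family}
If \(0<\rho\le m^{-\beta}/2\), then \(V_\kappa\in\cV_{1,\beta}(\rho\|\psi\|_2)\).
\end{lemma}
\begin{proof}
The bumps do not overlap, so \(\Delta(V_\kappa)=\rho\|\psi\|_2\) and \(\|(V_\kappa-1)^{(k)}\|_\infty\le\rho m^k\) for \(k\le\ell+1\). This bound is at most \(\frac12\) for \(k\le\ell\), and
\[
|V_\kappa^{(\ell)}(x)-V_\kappa^{(\ell)}(y)|\le2\rho m^\ell(1\wedge m|x-y|)\le2\rho m^\beta|x-y|^{\beta-\ell}\le|x-y|^{\beta-\ell}.\qedhere
\]
\end{proof}

Each term of \(\zeta\) corresponds to a choice of \(m\). For \(m=1\), a rough random mean can imitate the bump. For \(m\) of order \(n^{2/(4\beta+1)}\), bumps with random signs are lost in the noise. For \(m=n\), the bumps fall between the design points.

\begin{proposition}\label{prop:lower}
Let \(\alpha,\beta>0\) and let the noise be Gaussian. For each \(\eta\in(0,1)\) there is \(c_\eta>0\) such that \(\cR(c_\eta r)\ge1-\eta\) in each of the following cases:
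\[
\text{(i) } r=n^{-2\alpha}\text{ and }\alpha<\tfrac14;\qquad
\text{(ii) } r=n^{-\frac{2\beta}{4\beta+1}}\text{ and }\beta>\tfrac14;\qquad
\text{(iii) } r=n^{-\beta}.
\]
\end{proposition}

The first term of (\ref{zeta}) is at most the second when \(\alpha\ge\frac14\), and the second is at most the third when \(\beta\le\frac14\). So one of these cases always applies with \(r\ge\zeta/3\). Together with Theorem \ref{thm:upper}, this gives Theorem \ref{thm:main}.

\section{Heteroskedasticity across the design}\label{section:design}
Kotekal and Kundu also measure separation by
\[
\Delta_n(V)=\min_{t\in\R}\Big(\frac1{n+1}\sum_{i=0}^n(V(x_i)-t)^2\Big)^{1/2}.
\]
The null may still be taken to be (\ref{H0}), since requiring constancy only at the design points gives the same distributions. Here we allow \(\beta=0\). The nonnegative members of \(\cH_0\) are all functions with values in \([0,M]\), so this is the case of an arbitrary variance profile.

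\begin{theorem}\label{thm:design}
Let \(\alpha>0\) and \(\beta\ge0\), and replace \(\Delta\) by \(\Delta_n\) in (\ref{H1}). The minimax separation rate is \(\zeta\) with unknown noise and \(n^{-2\alpha}+n^{-(\frac14\vee\frac{2\beta}{4\beta+1})}\) with Gaussian noise. As in \cite{KK}, the lower bounds are asserted for \(n\) large in terms of \(\eta\).
\end{theorem}

\noindent In particular, an arbitrary profile can be tested at rate \(n^{-2\alpha}+n^{-1/4}\) with Gaussian noise, and cannot be tested consistently with unknown noise. The proof is in Appendix \ref{app:design}.

\section{Discussion}
The analysis of \(\hat T\) uses the model only through Proposition \ref{prop:AB} and the independence of \(A\) and \(B\). It therefore also covers independent noise variables whose distributions vary with \(i\), under the same moment conditions.

The statistic uses only about half of the adjacent differences, and we make no claim about optimal constants. Its cutoff depends on \(\alpha,\beta,M\) and \(C_\xi\), as does the cutoff in \cite{KK}. We refer to that article for the limits of adaptation to \(\alpha\).

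\appendix

\section{Upper bound}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:MSE}]
Write \(v=V-\bar V\) and \(\Delta=\|v\|_2\).

\medskip\noindent\textbf{Bias.} The function \(\Pi V+\bar V\) is the best \(L^2\) approximation of \(V\) by a polynomial of degree at most \(\ell\) on each bin. Comparing it with the Taylor polynomials of \(V\) gives \(\|\Pi V-v\|_2\le Mm^{-\beta}\le M\zeta\). Since \(\Pi\) is a contraction, Proposition \ref{prop:AB} and the triangle inequality yield
\begin{equation}\label{close}
\|\Pi a-v\|_2+\|\Pi b-v\|_2\lesssim\zeta.
\end{equation}
By independence \(E(\hat T)=\langle\Pi a,\Pi b\rangle\), so \(|E(\hat T)-\Delta^2|\lesssim\zeta\Delta+\zeta^2\).

\medskip\noindent\textbf{Variance.} We have \(\hat T=\langle A,\Pi B\rangle\) and \(E(\hat T\mid B)=\langle B,\Pi a\rangle\). Conditioning on \(B\) and using Proposition \ref{prop:AB} for each term,
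\[
\Var(\hat T)=E\big(\Var(\hat T\mid B)\big)+\Var\langle B,\Pi a\rangle\lesssim\frac{E\|\Pi B\|_2^2+\|\Pi a\|_2^2}{n}.
\]
Let \(e_1,\dots,e_d\) be an orthonormal basis of the range of \(\Pi\), where \(d\le(\ell+1)m\). The same proposition gives
\[
E\|\Pi B\|_2^2=\|\Pi b\|_2^2+\sum_{j=1}^d\Var\langle B,e_j\rangle\lesssim\|\Pi b\|_2^2+\frac mn.
\]
With (\ref{close}), we obtain
\[
\Var(\hat T)\lesssim\frac{\Delta^2+\zeta^2}n+\frac m{n^2}\lesssim\zeta^2\Delta^2+\zeta^4,
\]
because \(1/n\le\zeta^2\) and \(m/n^2\le2n^{-8\beta/(4\beta+1)}\le2\zeta^4\). Adding the squared bias finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let \(s=\Delta(V)\vee C\zeta\). Under either hypothesis, an error forces \(|\hat T-\Delta(V)^2|\ge s^2/2\). By Proposition \ref{prop:MSE}, this has probability at most \(4L(\zeta^2s^2+\zeta^4)/s^4\le8L/C^2\).
\end{proof}

\section{Lower bounds}\label{app:lower}

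\subsection{Two auxiliary results}
The first lemma is the moment matching step of \cite{WBCL}. Where that article sums a series of Hermite polynomials, we bound a single Taylor remainder, as in Lindeberg's proof of the central limit theorem.

\begin{lemma}\label{lemma:moments}
Let \(q\ge1\) be an integer. There are a bounded random variable \(U\) and a constant \(K_q\) such that, for \(\xi,Z\sim N(0,1)\) with \(\xi,Z,U\) independent,
\[
d_{TV}(\xi+tU,\ \xi+tZ)\le K_qt^q\qquad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
By a classical argument, \((E(Z),\dots,E(Z^q))\) lies in the convex hull of \(\{(u,\dots,u^q):u\in\R\}\). Indeed, a point outside a convex subset of \(\R^q\), closed or not, can be weakly separated from it by a hyperplane. Here that would give a nonzero polynomial \(p\ge0\) with \(E(p(Z))=0\), which is impossible. So some \(U\) with finitely many values has the same first \(q\) moments as \(Z\).

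Let \(\phi\) be the standard normal density. For a Borel set \(S\), the function \(h(u)=\int_S\phi(y-u)\,dy\) satisfies \(|h^{(q)}|\le\int|\phi^{(q)}|\). Expand \(h\) at zero to degree \(q-1\). The polynomial part has the same mean at \(tU\) as at \(tZ\), so
\[
|P\{\xi+tU\in S\}-P\{\xi+tZ\in S\}|=|Eh(tU)-Eh(tZ)|\le\frac{t^q}{q!}\big(E|U|^q+E|Z|^q\big)\int|\phi^{(q)}|.\qedhere
\]
\end{proof}

The second lemma is Ingster's second moment calculation \cite{IS}, applied to variances as in \cite{KK}.

\begin{lemma}\label{lemma:signs}
Let \(J_1,\dots,J_m\) partition \(\{0,\dots,n\}\), let \(|v_i|\le\frac12\), and put \(s_j=\sum_{i\in J_j}v_i^2\). Draw \(\kappa\) uniformly from \(\{-1,1\}^m\) and then, independently given \(\kappa\), draw \(Y_i\sim N(0,1+\kappa_jv_i)\) for \(i\in J_j\). The law \(Q\) of \(Y\) satisfies
\[
1+\chi^2\big(Q,N(0,I_{n+1})\big)\le\exp\Big(\sum_js_j^2\Big).
\]
\end{lemma}
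\begin{proof}
Let \(p_u\) be the density of \(N(0,1+u)\). A Gaussian integral gives \(\int p_up_w/p_0=(1-uw)^{-1/2}\) for \(|u|,|w|\le\frac12\). The logarithmic series gives \((1-z)^{-1/2}\le e^{(z+z^2)/2}\) for \(|z|\le\frac12\). Taking an independent copy \(\kappa'\) of \(\kappa\) and using \(\sum_{i\in J_j}v_i^4\le s_j^2\),
\[
1+\chi^2=\prod_jE\prod_{i\in J_j}(1-\kappa_j\kappa_j'v_i^2)^{-1/2}\le\prod_j\cosh(s_j/2)\,e^{s_j^2/2}\le\prod_je^{s_j^2}.\qedhere
\]
\end{proof}

\subsection{Proving the three terms}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
If \(P_0\) and \(P_1\) are mixtures of distributions from (\ref{H0}) and (\ref{H1}), then \(\cR(\varepsilon)\ge1-d_{TV}(P_0,P_1)\), since a supremum is at least an average. Let \(0<\lambda\le\frac12\). In each case the alternative has \(f=0\) and \(V\) of the form (\ref{family}), with \(\lambda r\lesssim\rho\le m^{-\beta}/2\). By Lemma \ref{lemma:family}, it suffices to show that \(d_{TV}(P_0,P_1)\to0\) as \(\lambda\to0\), uniformly in \(n\).

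\medskip\noindent\textbf{(i) The term \(n^{-2\alpha}\).} Take \(m=1\), \(\rho=\lambda n^{-2\alpha}\), \(V=1+\rho\psi\) and \(P_1=P_{0,V}\). Put \(\sigma^2=1-\rho\ge\frac12\) and \(t_i=(V(x_i)-\sigma^2)^{1/2}\le\sqrt{2\lambda}\,n^{-\alpha}\). Let \(U_0,\dots,U_n\) be independent copies of the variable in Lemma \ref{lemma:moments} with \(q=\lceil1/\alpha\rceil\). Under \(P_0\), the variance is the constant \(\sigma^2\), and \(f\) linearly interpolates the values \(f(x_i)=t_iU_i\). With \(H=\|U\|_\infty\sqrt{2\lambda}\), we have \(\|f\|_\infty\le H\) and
\begin{equation}\label{interp}
|f(x)-f(y)|\le2Hn^{-\alpha}(1\wedge n|x-y|)\le2H|x-y|^\alpha,
\end{equation}
so \(f\in\cH_\alpha\) for small \(\lambda\). Both \(P_0\) and \(P_1\) are product measures, with \(i\)th factors the laws of \(\sigma\xi+t_iU\) and \(\sigma\xi+t_iZ\) respectively. Total variation is subadditive over products, so
\[
d_{TV}(P_0,P_1)\le\sum_{i=0}^nK_q(t_i/\sigma)^q\le(n+1)K_q(2\sqrt\lambda)^qn^{-\alpha q}\le2K_q(2\sqrt\lambda)^q.
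\]

\medskip\noindent\textbf{(ii) The term \(n^{-2\beta/(4\beta+1)}\).} Take \(m=\lceil n^{2/(4\beta+1)}\rceil\le n\) and \(\rho=\lambda m^{-\beta}\). Let \(P_0=P_{0,1}\), and let \(P_1\) be the average of \(P_{0,V_\kappa}\) over \(\kappa\). Group the design points by the bin containing them, breaking ties arbitrarily. Lemma \ref{lemma:signs} applies with \(|v_i|\le\rho\) and \(|J_j|\le n/m+1\le2n/m\). Then
\[
\sum_js_j^2\le\frac{4n^2\rho^4}m=\frac{4\lambda^4n^2}{m^{4\beta+1}}\le4\lambda^4,\qquad\text{so}\qquad\chi^2(P_1,P_0)\le e^{4\lambda^4}-1.
\]

\medskip\noindent\textbf{(iii) The term \(n^{-\beta}\).} Take \(m=n\) and \(\rho=\lambda n^{-\beta}\). Since \(\psi\) vanishes at the integers, \(V_\kappa(x_i)=1\) for every \(i\). Thus \(P_{0,V_\kappa}=P_{0,1}\).
\end{proof}

\section{Heteroskedasticity across the design}\label{app:design}

\begin{proof}[Proof of Theorem \ref{thm:design}]
Let \(V^\circ\) equal \(V(x_i)\) on \([\frac i{n+1},\frac{i+1}{n+1})\), an interval whose closure contains \(x_i\). Then \(\Delta_n(V)=\Delta(V^\circ)\), and since \(\Delta\) is a seminorm,
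\begin{equation}\label{compare}
|\Delta_n(V)-\Delta(V)|\le\sup_{|x-y|\le1/n}|V(x)-V(y)|\qquad\text{for continuous }V.
\end{equation}

\medskip\noindent\textbf{Upper bounds.} For \(\beta>0\), the right side of (\ref{compare}) is at most \(M\zeta\), so Theorem \ref{thm:upper} gives the upper bound \(\zeta\). For \(\beta=0\) that bound is trivial, as \(\zeta\ge1\) and \(\Delta_n\le M\). It remains to attain \(\omega=n^{-2\alpha}+n^{-1/4}\) with Gaussian noise and no smoothness of \(V\).

As in \cite{KK}, we use the Gaussian fourth moment and recover variances from their pairwise sums. Let \(e=\{i,j\}\) range over the \(2n-1\) pairs with \(|i-j|\in\{1,2\}\), and let \(\av\) and \(\sd\) denote the mean and standard deviation over these pairs. Set
\[
D_e=\tfrac12(Y_i-Y_j)^2,\qquad\hat S=\tfrac13\av(D^2)-\av(D)^2.
\]
Put \(w_e=\frac12(V(x_i)+V(x_j))\), \(d_e=\frac12(f(x_i)-f(x_j))^2\lesssim\omega\), and \(\mu_e=w_e+d_e\). Then \(E(D_e)=\mu_e\lesssim1\) and \(E(D_e^2)=3\mu_e^2-2d_e^2\). Each pair meets boundedly many others and \(E(D_e^4)\lesssim1\), so \(\av(D)\) and \(\av(D^2)\) have variance \(O(1/n)=O(\omega^4)\). By Chebyshev's inequality, with probability at least \(1-\eta/2\),
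\[
|\hat S-\sd(\mu)^2|\le L_\eta\omega^2
\]
for some constant \(L_\eta\). Also \(|\sd(\mu)-\sd(w)|\lesssim\omega\). Under the null \(\sd(w)=0\), so \(\hat S\le L_\eta'\omega^2\) on this event for some \(L_\eta'\). We reject above this cutoff.

For the power, assign to each \(i\) the triple of consecutive indices starting at \(i\wedge(n-2)\). Writing it as \(\{i,j,k\}\), we have \(V(x_i)=w_{\{i,j\}}+w_{\{i,k\}}-w_{\{j,k\}}\). Each pair is used at most four times, so
\[
(n+1)\Delta_n(V)^2\le\sum_i(V(x_i)-\av(w))^2\le12\sum_e(w_e-\av(w))^2.
\]
Thus \(\sd(w)\ge\Delta_n(V)/5\). If \(\Delta_n(V)\ge C_\eta\omega\) with \(C_\eta\) large, the test rejects on the same event.

\medskip\noindent\textbf{Lower bounds.} The function (\ref{family}) is \(\rho m\)-Lipschitz, so (\ref{compare}) gives \(\Delta_n(V_\kappa)\ge\rho(\|\psi\|_2-m/n)\). In cases (i) and (ii) of Proposition \ref{prop:lower} we have \(m/n\to0\), so both bounds carry over for large \(n\). The first also holds for \(\beta=0\), as this only enlarges the alternative. For \(\beta>\frac14\) nothing more is needed.

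For \(\beta\le\frac14\), we follow \cite{KK} and use independent uniform signs \(\kappa_0,\dots,\kappa_n\), with average \(\bar\kappa\). Let \(V\) linearly interpolate \(V(x_i)=1+\rho\kappa_i\), where \(\rho\le n^{-\beta}/2\). Then \(0\le V\in\cH_\beta\) by the calculation in (\ref{interp}). By Markov's inequality, \(\Delta_n(V)^2=\rho^2(1-\bar\kappa^2)\ge\rho^2/2\) except with probability at most \(2/(n+1)\). Let \(Q\) be the resulting law of the data with \(f=0\) and Gaussian noise. For any null distribution \(P_0\), the risk at separation \(\rho/\sqrt2\) is therefore at least
\[
1-d_{TV}(P_0,Q)-\frac2{n+1}.
\]
With Gaussian noise, take \(\rho=\lambda n^{-1/4}\) with \(\lambda\) small and \(P_0=P_{0,1}\). Lemma \ref{lemma:signs} with singleton blocks gives \(\chi^2(Q,P_0)\le e^{2\lambda^4}-1\), which proves the term \(n^{-1/4}\). With unknown noise, take \(\rho=n^{-\beta}/2\). Under \(Q\) the responses are i.i.d.\ with mean zero, variance one and fourth moment \(3(1+\rho^2)\le C_\xi\). So \(Q\) is itself a null distribution, and \(P_0=Q\) proves the term \(n^{-\beta}\).
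\end{proof}

\end{document}
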